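# The Minimax Cost of Tuning for Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain generalisation (DG) methods have to be tuned on the same few domains that they are trained on. One can hold out domains, hold out examples, or rely on a complexity bound. We determine the best worst-case guarantee available to any approach. Suppose there are $n$ i.i.d. domains with $m$ examples each. Each of $K$ candidate algorithms selects one of at most $e^d$ models, using $n_0$ domains with $m_0$ examples each. Losses are sub-Gaussian, with scale $\tau$ between domains and $\omega$ within domains. The regret against the best candidate is then governed by

$$r^*=\inf_{0<\theta\le1}\sqrt{2(\ln K+\theta d)\left(\frac{\tau^2}{n-(1-\theta)n_0}+\frac{\omega^2}{mn-(1-\theta)m_0n_0}\right)}.$$

A weighted form of cross-validation attains $r^*$ when the candidates' training and seen-domain risks are optimistic on average, and attains $2r^*$ for arbitrary candidates. Conversely, there are $K$ empirical risk minimisers against which every learner has regret at least $(1-\varepsilon)r^*$. This lower bound requires $K$ large and $\tau,\omega$ small in terms of $\varepsilon$, and either $\ln K\le n-n_0$ or $d+\ln K\le n$. In that regime, with $m_0=m$, domain-wise cross-validation of regularised empirical risk minimisers (without refitting) is minimax optimal, including the leading constant.

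## 1 Introduction

A model trained on a few hospitals, cameras or users is usually deployed on others. Domain generalisation formalises this by treating domains as independent draws from an unknown environment (2). Experiments indicate that success depends heavily on tuning: once hyperparameters are chosen carefully, empirical risk minimisation (ERM) is hard to beat (3).

The paper *An Investigation of Domain Generalization with Rademacher Complexity* (1) explains this by a trade-off between fit and complexity. It recommends resolving the trade-off by cross-validation (CV) over held-out domains, whereas (3) favours held-out examples from the training domains. It also asks that any method claiming to improve on ERM exhibit a better rate, or at least a better constant.

The theory in (1) concerns one fixed hypothesis class, so it does not cover the tuning step. Its argument for domain-wise CV is unbiasedness, which says little about the quality of the model that is selected. This leaves open how much tuning has to cost, and whether some other method could pay less. Domain-wise CV eventually validates on every domain, so one might hope that it, or a cleverer use of the same data, does much better than a single split.

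Our first contribution is a validation criterion with one weight $\theta$, which controls how much the training data are reused. Domain-wise CV, instance-wise validation and selection by empirical risk are its limiting cases. We bound its regret in finite samples.

Our second and main contribution is a matching lower bound. It applies to every learner, including learners that discard the candidates and fit something else. The candidates in the hard instance are ordinary ERMs over classes of the prescribed size, and the held-out fraction of the data may be arbitrarily small.

For finite classes and sub-Gaussian losses, the conclusions are as follows. (i) For many optimistic candidates and small noise scales, the minimax regret is $(1+o(1))r^*$, provided $\ln K\le n-n_0$ or $d+\ln K\le n$. (ii) In this regime, when candidates are regularised ERMs that train on whole domains, the criterion recommended in (1) cannot be improved even by a constant factor. (iii) When examples are reserved as well, ignoring either kind of held-out data can cost a factor of order $(n/\ln K)^{1/4}$.

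## 2 Related Work

**Theory of Domain Generalisation** The sampling model is due to (2). Rademacher bounds for it appear in (1; 4). Gouk et al. (5) study the minimax excess risk relative to one hypothesis class. Dwork et al. (6) characterise the number of domains needed for low error on most unseen domains. These works compare against the best model in a class. Tuning compares against the best of several *trained algorithms*, which is possible even when the classes are too large to learn.

**Theory of Cross-Validation** Hold-out and complexity-penalised selection have classical oracle inequalities (7; 8). Blum et al. (9) show that averaging over folds is no worse than one split. We use their device of returning a random fold model, together with the convexity argument that goes back to (10). Kearns and Ron (11) compare leave-one-out error with training error.

The closest lower bounds that we know are the following. Nachum et al. (12; 13) bound from below the mean squared error of the $k$-fold estimator itself. Luo and Barber (14) limit the power of tests that have only black-box access to an algorithm. Gastpar et al. (15) limit the tightness of generalisation bounds in overparameterised settings. These results concern evaluating an algorithm on i.i.d. data. They do not prevent a learner from predicting as well as the best candidate by other means. Our lower bound does, and it also identifies the constant, the role of model complexity, and the separate roles of domains and examples.

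Our construction uses the sparse mixtures of (16; 17). It also uses the familiar fact that the largest of many independent sums fluctuates much less than a single sum (18).

## 3 Bounding the Regret of Tuning

**Domain generalisation.** Domains $p_1,\dots,p_n$ are drawn independently from an environment $\mathcal E$, and each provides $m$ i.i.d. examples. For a loss $\ell$ with values in $[0,1]$, write

$$L_p(f)=\mathbb E_{(x,y)\sim p}[\ell(f(x),y)],\qquad L^{\mathcal E}(f)=\mathbb E_{p\sim\mathcal E}[L_p(f)].$$

**Tuning.** Fix $1\le n_0\le n$ and $1\le m_0\le m$. There are $K\ge2$ deterministic *candidates*, for example one per hyperparameter value. Candidate $k$ maps $n_0$ domains with $m_0$ examples each to a model $\hat f_k$ in a class $\mathcal F_k$ with $|\mathcal F_k|\le e^d$. Its expected risk is $R_k=\mathbb E[L^{\mathcal E}(\hat f_k)]$.

A *learner* is any map, possibly randomised, from all $mn$ examples and their domain labels to a predictor $\hat f$. The predictor need not belong to any $\mathcal F_k$. The learner's *regret* is

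$$\mathbb E[L^{\mathcal E}(\hat f)]-\min_kR_k .$$

Throughout, $J=\ln K$. The numbers of spare domains and spare examples are

$$\Delta=n-n_0,\qquad \Gamma=mn-m_0n_0 .$$

**Noise.** A random variable $X$ is $s^2$-sub-Gaussian if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. An environment has *noise* $(\tau,\omega)$ if, for every $f\in\bigcup_k\mathcal F_k$:

- $L_p(f)$ is $\tau^2$-sub-Gaussian under $p\sim\mathcal E$;
- $\ell(f(x),y)$ is $\omega^2$-sub-Gaussian under every $p$ in the support of $\mathcal E$.

Every environment has noise $(\frac12,\frac12)$.

**Optimism.** Candidate $k$ is *optimistic* in $\mathcal E$ if its expected training loss is at most $R_k$ and, when $m_0<m$, its expected seen-domain risk $\mathbb E\big[\frac1{n_0}\sum_{j\le n_0}L_{p_j}(\hat f_k)\big]$ is also at most $R_k$.

The first condition holds for every regularised ERM, that is, every minimiser of $\hat L+\Omega$, where $\hat L$ is the training loss and $\Omega$ is a fixed real-valued penalty. Indeed, if $\hat f_k'$ is trained on an independent sample, then

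$$\hat L(\hat f_k)+\Omega(\hat f_k)\le\hat L(\hat f_k')+\Omega(\hat f_k'),\tag{1}$$

and taking expectations gives $\mathbb E\hat L(\hat f_k)\le R_k$. The second condition is an assumption. It says that instance-wise validation is biased in the direction posited by (1).

### 3.1 An Upper Bound by Two-Level Cross-Validation

Split each domain's sample into a *fitting* part of size $m_0$ and a *reserved* part of size $m-m_0$. Denote the average losses on these parts by $\hat L^{\rm fit}_j$ and $\hat L^{\rm res}_j$.

Let $D$ range over the $n$ cyclic shifts of $\{1,\dots,\Delta\}$ in $\{1,\dots,n\}$. Let $f_{k,D}$ be candidate $k$ trained on the fitting parts of the domains outside $D$. For $\theta\in[0,1]$, with $\theta>0$ if $\Delta=0$, put

$$a=\Delta+\theta n_0,\qquad b=\Gamma+\theta m_0n_0,\qquad \rho=\frac{m_0a}{b},\qquad w_{j,D}=\begin{cases}1/a&j\in D,\\ \theta/a&j\notin D.\end{cases}$$

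Since $b=m_0a+n(m-m_0)$, we have $\rho\le1$, with equality when nothing is reserved. Define the score

$$\mathrm{CV}_k^\theta=\frac1n\sum_D\sum_{j=1}^nw_{j,D}\Big[\rho\,\hat L_j^{\rm fit}(f_{k,D})+(1-\rho)\,\hat L_j^{\rm res}(f_{k,D})\Big].\tag{2}$$

*Two-level CV* chooses $\hat k$ to minimise this score and returns $f_{\hat k,D}$ for a uniformly random $D$. Set

$$r(\theta)=\sqrt{2(J+\theta d)\Big(\frac{\tau^2}{a}+\frac{\omega^2}{b}\Big)},\qquad r^*=\inf_{0<\theta\le1}r(\theta).\tag{3}$$

**Theorem 1.** *In every environment with noise $(\tau,\omega)$, two-level CV has regret at most $2r(\theta)$. If $\theta=0$, or if the candidates are optimistic, its regret is at most $r(\theta)$.*

Appendix A gives the proof.

**Discussion** The bound treats a training observation as a fraction $\theta$ of a fresh one, and charges the same fraction of the complexity $d$ for this. With $\theta=0$ and $m_0=m$, the score is domain-wise CV. With $\Delta=0$, $m_0<m$ and $\theta\to0$, it is instance-wise validation. With $\theta=1$, it is the empirical risk on all the data, and $r(1)$ has the $1/\sqrt n+1/\sqrt{mn}$ form of the bounds in (1).

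### 3.2 A Lower Bound for Every Learner

Define

$$r_\flat=\max\Big\{\tau\sqrt{2v_1}+\omega\sqrt{2v_2}\;:\;v_1,v_2\in[0,1],\ \ \Delta v_1+\Gamma v_2\le J,\ \ nv_1+mnv_2\le J+d\Big\}.\tag{4}$$

**Theorem 2.** *For every $\varepsilon\in(0,\frac12]$ there are $K_0$ and $\tau_0\in(0,\frac12]$ with the following property. Let $K\ge K_0$ and $\tau,\omega\in[0,\tau_0]$, and let $d\ge0$ and $n,m,n_0,m_0$ be arbitrary. Then there exist*

- *a 1-Lipschitz linear loss with values in $[0,1]$, on two-dimensional predictions,*
- *$K$ classes of at most $e^d$ linear models, whose ERMs are the candidates, and*
- *finitely many environments with noise $(\tau,\omega)$, in which all candidates are optimistic,*

*such that every learner has regret at least $(1-\varepsilon)r_\flat$ in one of these environments. Moreover, $r_\flat=r^*$ whenever*

$$J\le\Delta\qquad\text{or}\qquad J+d\le n.\tag{5}$$

The proof occupies Appendices B and C. The constants $K_0$ and $\tau_0$ do not depend on $d$ or on any sample size.

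To combine the two theorems, define the *minimax regret* $\mathcal M$ as the supremum over losses, classes and candidates of the smallest worst-case regret of a learner. The worst case is over environments with noise $(\tau,\omega)$ in which the candidates are optimistic.

**Corollary 1.** *Assume Equation 5 and $K\ge K_0(\varepsilon)$. If $\tau,\omega\le\tau_0(\varepsilon)$, then*

$$(1-\varepsilon)r^*\le\mathcal M\le r^*.$$

*For all $\tau,\omega\le\frac12$, we have $\tau_0r^*\le\mathcal M\le r^*$. Without the optimism requirement, the same statements hold with upper bound $2r^*$.*

*Proof.* Combine Theorems 1 and 2. For the second statement, apply Theorem 2 to the smaller noise $(2\tau_0\tau,2\tau_0\omega)$, which multiplies $r^*$ by $2\tau_0$. □

**Discussion** In the hard instance, one class contains a few weakly predictive features among many useless ones. Each domain carries about $v_1$ nats of evidence about one set of these features, and each example carries about $v_2$ nats about another. ERM in the correct class can just find them.

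The other $K-1$ classes contain features that look equally good by chance. The last constraint in Equation 4 ensures that there are enough such decoys. The preceding constraint ensures that the spare data carry too little evidence to identify the correct class.

The difficulty is that evidence accumulates like a random walk. When little data is held out, its fluctuations over the training sample exceed the entire contribution of the spare data. A single planted model is then almost always either obvious to every learner or invisible to ERM. We therefore plant many features, of which only the luckiest few become visible. Their evidence is far more concentrated than that of any fixed feature.

### 3.3 From the Bound to a Tuning Rule

The best $\theta$ depends on the ratio $\tau/\omega$, but little is lost by ignoring it. Let

$$V_{\rm dom}=\min\Big\{\frac J\Delta,\frac{J+d}n\Big\},\qquad V_{\rm ex}=\min\Big\{\frac J\Gamma,\frac{J+d}{mn}\Big\},$$

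where $J/0=\infty$.

**Lemma 1.** *For $\theta_0=\min\{1,J/d\}$,*

$$\sqrt{2(\tau^2V_{\rm dom}+\omega^2V_{\rm ex})}\le r^*\le r(\theta_0)\le2\sqrt{\tau^2V_{\rm dom}+\omega^2V_{\rm ex}}.$$

*Proof.* The ratio $(J+\theta d)/a$ is monotone in $\theta$, with endpoint values $J/\Delta$ and $(J+d)/n$. It is therefore at least $V_{\rm dom}$. At $\theta_0$, its numerator is at most $2\min\{J,\theta_0(J+d)\}$ and its denominator is at least $\max\{\Delta,\theta_0n\}$, so it is at most $2V_{\rm dom}$. The ratio $(J+\theta d)/b$ is compared with $V_{\rm ex}$ in the same way. □

Thus each level of noise is controlled by held-out data or by model complexity, whichever is cheaper at that level.

## 4 Comparing Model Selection Criteria

We now apply the theory to three questions. (1) *Is domain-wise CV optimal?* (2) *Can held-out examples replace held-out domains, or conversely?* (3) *Do the weights in Equation 2 matter?*

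### 4.1 Domain-Wise Validation When No Examples Are Reserved

**Corollary 2.** *Let $m_0=m$ and $\Delta\ge1$, and let the candidates be regularised ERMs. In every environment with noise $(\tau,\omega)$, domain-wise CV ($\theta=0$) has regret at most*

$$r^*=\sqrt{2\Big(\tau^2+\frac{\omega^2}m\Big)\min\Big\{\frac{\ln K}{\Delta},\frac{d+\ln K}{n}\Big\}}.$$

The proof is in Appendix A.2. This procedure needs no knowledge of $d$, $\tau$ or $\omega$. Under the conditions of the first statement of Corollary 1, no learner improves its guarantee by more than a factor $1-\varepsilon$.

The result also limits what CV can achieve. If $d\ge n_0J/\Delta$, then $r^*$ is exactly the guarantee of a single split with $\Delta$ held-out domains, however large $n$ is.

### 4.2 Held-Out Domains and Examples Are Not Substitutes

**Corollary 3.** *Take $K_0,\tau_0$ for $\varepsilon=\frac12$. Let $K\ge K_0$, $0<\omega\le\tau_0$ and $n\ge4J$, and set*

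$$m=2m_0,\qquad d=n,\qquad\Delta=\lceil\sqrt{nJ}\rceil,\qquad\tau^2=\frac{\omega^2\Delta}{mn}.$$

*Every learner that ignores the reserved examples has worst-case regret at least $\frac14(n/J)^{1/4}\,r(0)$. So does every learner that uses only $n_0$ fixed domains.*

*Proof.* Since $\Gamma\ge mn/2$, we have $r(0)\le\omega\sqrt{6J/(mn)}$.

For the first kind of learner, apply Theorem 2 with $m$ replaced by $m_0$. The point $(v_1,v_2)=(0,J/(m_0\Delta))$ is feasible, so the regret is at least $\omega\sqrt{J/(m\Delta)}$.

For the second kind, replace $n$ by $n_0$. Now $(1,0)$ is feasible, so the regret is at least $\omega\sqrt{\Delta/(2mn)}$.

Both claims follow from $\sqrt{nJ}\le\Delta\le2\sqrt{nJ}$. □

The first kind includes domain-wise CV on the fitting parts. The second includes instance-wise validation.

### 4.3 The Weights Matter

One could instead score each held-out domain on all $m$ of its examples with equal weights. A parity example, in the spirit of (9; 11), shows that this can lose a factor of order $\sqrt n$.

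Let $\Delta=1$ and $m=2m_0$ with $m_0$ odd, and use the misclassification loss. All domains are identical, with uniform signs $x,y$ satisfying $\mathbb E[xy]=1/(4\sqrt m)$. Candidate 1 predicts $x$. Candidate 2 predicts the constant $\prod_{j\notin D}\operatorname{sign}(\bar y_j)$, where $\bar y_j$ is the mean label in the fitting part of domain $j$.

With probability $\frac12$, the product of all $n$ signs is $+1$. On that event, the equally weighted held-out correlation of candidate 2 with the label is $\frac1{2n}\sum_j|\bar y_j|+O_P(1/\sqrt{mn})$. Khintchine's inequality gives $\mathbb E|\bar y_j|\ge1/\sqrt m$. The correlation of candidate 1 is $1/(4\sqrt m)+O_P(1/\sqrt{mn})$.

Hence, as $n\to\infty$, the useless candidate 2 is selected with probability at least $\frac12-o(1)$. The regret is then at least $(1-o(1))/(16\sqrt m)$. Two-level CV with $\theta=0$ has regret at most $\sqrt{\ln2/(mn)}$.

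## 5 Conclusion

We have determined the minimax regret of tuning for DG, with its leading constant, under the conditions of Corollary 1. In that regime, domain-wise CV of regularised ERM is optimal when candidates train on whole domains. When examples are also reserved, both kinds of held-out data can be needed, and Equation 2 combines them optimally.

Several limits of the analysis should be noted. The classes are finite, and the selected candidate is not refitted on all the data. The lower bound is a worst case over families of candidates. It uses non-nested classes with very many features, so a particular regularisation path may be easier to tune. We have not optimised $K_0$ or $\tau_0$, and we do not determine the sharp constant for few candidates, large noise or non-optimistic candidates.

## A Proof of the Upper Bounds

### A.1 Proof of Theorem 1

*Proof.* The weights satisfy $\sum_jw_{j,D}=1$ and $\sum_Dw_{j,D}=1$. Define

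$$U_k^\theta=\frac1n\sum_DL^{\mathcal E}(f_{k,D})-\mathrm{CV}_k^\theta,\qquad \xi_j(f)=L^{\mathcal E}(f)-L_{p_j}(f)+\rho\big(L_{p_j}(f)-\hat L_j^{\rm fit}(f)\big).$$

Then $U_k^\theta=\frac1n\sum_DX_D+Y$, where

$$X_D=\sum_jw_{j,D}\,\xi_j(f_{k,D}),\qquad Y=\frac{1-\rho}n\sum_j\sum_Dw_{j,D}\big(L_{p_j}-\hat L^{\rm res}_j\big)(f_{k,D}).$$

For fixed $f$, the $\xi_j(f)$ are independent and centred. Conditioning on $p_j$ shows that they are $s^2$-sub-Gaussian with $s^2=\tau^2+\rho^2\omega^2/m_0$.

The domains in $D$ are independent of the data used to train $f_{k,D}$. We integrate them out, bound the term for the selected model by a sum over $\mathcal F_k$, and use the concavity of $z\mapsto z^\theta$. For every real $\lambda$, this gives

$$\mathbb Ee^{\lambda X_D}\le e^{\lambda^2\Delta s^2/(2a^2)}\Big(\sum_{f\in\mathcal F_k}\mathbb E\exp\Big(\frac\lambda a\sum_{j\notin D}\xi_j(f)\Big)\Big)^{\theta}\le\exp\Big(\theta d+\frac{\lambda^2s^2}{2a}\Big).$$

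By Jensen's inequality, the same bound holds for $\frac1n\sum_DX_D$. Note that $s^2/a=\tau^2/a+\rho\omega^2/b$.

If $m_0=m$, then $Y=0$. Otherwise, condition on the domains and the fitting parts. Then $Y$ is a sum of $n(m-m_0)$ independent terms, one for each reserved example. Each term is $1/b$ times a convex combination of centred $\omega^2$-sub-Gaussian variables. So $Y$ is conditionally centred and $(1-\rho)\omega^2/b$-sub-Gaussian. Altogether,

$$\mathbb Ee^{\lambda U_k^\theta}\le\exp\Big(\theta d+\frac{\lambda^2}2\Big(\frac{\tau^2}a+\frac{\omega^2}b\Big)\Big)\qquad\text{for all }\lambda\in\mathbb R.$$

Summing over $k$, applying Jensen's inequality and optimising over $\lambda$ of each sign yields

$$\mathbb E\max_kU_k^\theta\le r(\theta),\qquad\mathbb E\max_k(-U_k^\theta)\le r(\theta).\tag{6}$$

The expected risk of the output is

$$\mathbb E\big[\mathrm{CV}^\theta_{\hat k}+U^\theta_{\hat k}\big]\le\min_k\mathbb E\,\mathrm{CV}_k^\theta+\mathbb E\max_kU_k^\theta.\tag{7}$$

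We always have $\mathbb E\,\mathrm{CV}^\theta_k=R_k-\mathbb EU_k^\theta\le R_k+r(\theta)$, which proves the first claim.

For the second claim, each bracket in Equation 2 with $j\in D$ has mean $R_k$. The average of the brackets with $j\notin D$ has mean equal to a convex combination of the expected training loss and the expected seen-domain risk. Hence $\mathbb E\,\mathrm{CV}_k^\theta\le R_k$ if $\theta=0$ or the candidate is optimistic. □

### A.2 Proof of Corollary 2

*Proof.* Here $\rho=1$ and $b=ma$. So $r(\theta)$ is monotone, and $r^*=\min\{r(0),r(1)\}$ has the stated value. For any two shifts $D,D'$,

$$\frac1{n_0}\sum_{j\notin D}\hat L_j^{\rm fit}(f_{k,D})+\Omega_k(f_{k,D})\le\frac1{n_0}\sum_{j\notin D}\hat L_j^{\rm fit}(f_{k,D'})+\Omega_k(f_{k,D'}).$$

Average over $D$ and $D'$. The penalties cancel, and the mean training loss $T_k$ of the fold models satisfies $T_k\le\mathrm{CV}^1_k$.

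Since $n\,\mathrm{CV}_k^1=n_0T_k+\Delta\,\mathrm{CV}_k^0$, it follows that $\mathrm{CV}_k^0\ge\mathrm{CV}_k^1$, and so $U_k^0\le U_k^1$. Equation 6 now gives $\mathbb E\max_kU_k^0\le\min\{r(0),r(1)\}$. Apply Equation 7 with $\mathbb E\,\mathrm{CV}_k^0=R_k$. □

## B A Planted Feature Model

Let $I$ be a finite set, let $P\subseteq I$ be a random *planted* subset, and let $\beta\in[0,1)$. Given $P$, let $s_1,s_2,\ldots\in\{\pm1\}^I$ have independent entries with $\mathbb Es_{ji}=\beta\,\mathbf 1[i\in P]$.

All densities are relative to uniform signs, whose expectation is denoted by $\mathbb E_0$. With $P$ integrated out, let $Z$ be the density of $(s_1,\dots,s_N)$, and let $\Phi$ be the conditional density of $s_{N+1}$ given $s_1,\dots,s_N$. Put $\chi=\|\Phi-1\|_2^2$, which is a function of $s_1,\dots,s_N$.

**Lemma 2.** *There is an absolute constant $C_0$ such that the following holds. Let $\zeta\in(0,\frac14]$, let the integer $c$ be large enough in terms of $\zeta$, and let $J$ be large enough in terms of $\zeta$ and $c$. Suppose that $1\le N_0\le N$, $d\ge0$ and $v\in[0,1]$ satisfy*

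$$\Lambda:=\max\{(N-N_0)v,\ Nv-d\}\le J,$$

*and set $\beta=(1-\zeta)\sqrt{2v/c}$. Then there are a set $I$, a law for $P$, and a nonempty family $\mathcal A$ of at most $e^d$ subsets of $I$ of size $c$, such that:*

*(a) with probability at least $1-c^{-2}$, every $A\in\mathcal A$ maximising $\sum_{j\le N_0}\sum_{i\in A}s_{ji}$ is contained in $P$;*

*(b) with probability at least $1-c^{-2}$, $\ln Z\le(1-\zeta)\Lambda+\zeta J/4$;*

*(c) $\mathbb E\chi\le C_0c\beta^2$.*

*Proof.* Call an event *negligible* if its probability is at most $c^{-3}$ once $c$, and then $J$, are large enough. We discard only a bounded number of negligible events. Put

$$\delta=\frac{\zeta J}{20},\qquad\alpha=\operatorname{artanh}\beta\in[\beta,2\beta],\qquad\kappa(z)=\tfrac{1+z}2\ln(1+z)+\tfrac{1-z}2\ln(1-z)\le\tfrac{z^2}2(1+z^2).$$

For a sign $s$ of mean $\beta$, the variable $\ln(1+\beta s)=\alpha s+\frac12\ln(1-\beta^2)$ has mean $\kappa:=\kappa(\beta)$ and is $\alpha^2$-sub-Gaussian. Also

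$$c\beta^2\le2,\qquad c\alpha^2\le8v,\qquad c\kappa\le(1-\zeta)^2(1+2/c)\,v\le(1-\zeta)v.\tag{8}$$

In both cases below, $I$ consists of $G$ disjoint groups of equal size, and $P$ lies in one uniformly random *true* group. Thus $Z=G^{-1}\sum_gZ_g$, where $Z_g$ is the density given that group $g$ is true. Write $Z_*$ for the term of the true group.

Every other term has mean one. By Markov's inequality, these terms together contribute at most $e^\delta$ to $Z$, outside a negligible event. Since $\zeta J/4=5\delta$, part (b) follows once we show that, outside negligible events,

$$\ln(Z_*/G)\le(1-\zeta)\Lambda+5\delta-1.\tag{9}$$

### B.1 The Case $N_0v\le J^2c^{-1/4}$

Use groups of size $c$. Let $\mathcal A$ be the set of groups, let $P$ be the whole true group, and take

$$G=\Big\lfloor\exp\min\big\{d,\ (N_0c\kappa-2\delta)_+\big\}\Big\rfloor.$$

Let $W_g(t)=\sum_{j\le t}\sum_{i\in g}\ln(1+\beta s_{ji})$. For the true group and $t\le N$, this has mean $tc\kappa$. It is sub-Gaussian with parameter at most $8Nv\le8(N_0v+J)\le16J^2c^{-1/4}$. A deviation of more than $\delta$ at $t=N_0$ or $t=N$ is therefore negligible.

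Part (a) is trivial if $G=1$. Otherwise $\beta>0$, and the score in (a) is an increasing function of $W_g(N_0)$. Each false group has $\mathbb Ee^{W_g(N_0)}=1$. So the probability that one of them reaches $N_0c\kappa-\delta$ is at most $Ge^{\delta-N_0c\kappa}\le e^{-\delta}$. This proves (a).

For (b), outside the negligible events above,

$$\ln(Z_*/G)\le\max\{Nc\kappa-d,\ (N-N_0)c\kappa+2\delta\}+\delta+1\le(1-\zeta)\Lambda+3\delta+1,$$

which implies Equation 9.

For (c), $\Phi$ is a mixture of the densities $\prod_{i\in g}(1+\beta s_i)$. Convexity gives $\chi\le(1+\beta^2)^c-1\le e^2c\beta^2$.

### B.2 The Case $N_0v>J^2c^{-1/4}$

**Choosing a threshold.** Put $\eta_0=c^{3/4}/J$. The case assumption gives $\beta\eta_0\sqrt{N_0}\ge c^{1/8}$.

For $X\sim\mathrm{Bin}(N_0,p)$ with $p=(1+\beta)/2$, write $B_t=\Pr(X=t)$, $\bar B_t=\Pr(X\ge t)$ and $h_t=B_t/\bar B_t$. Both $B$ and $\bar B$ are log-concave sequences, and $B$ decreases from $t_0=\lceil N_0p\rceil$ onwards. The Berry–Esseen theorem gives $h_{t_0}=O(N_0^{-1/2})$, so $h_{t_0}<\beta\eta_0$. Also $h_{N_0}=1$.

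Let $t$ be the first integer above $t_0$ with $h_t\ge\beta\eta_0$. Since $h_t\le h_{t-1}/(1-h_{t-1})$, we obtain

$$\beta\eta_0\le h_t\le2\beta\eta_0.$$

In particular $t<N_0$. Define $\eta$ by $e^{-2\alpha\eta}=1-h_t=\bar B_{t+1}/\bar B_t$. Then $\eta_0/4\le\eta\le2\eta_0$.

Log-concavity of $B$ bounds $\bar B_t$ by a geometric series, so

$$h_t\ge1-\frac{B_{t+1}}{B_t}=\frac{t-N_0p+1-p}{(t+1)(1-p)}\ge\frac{t-N_0p}{N_0}.$$

Consequently

$$\beta\le\beta':=2t/N_0-1\le\beta(1+4\eta_0).\tag{10}$$

**The planted set.** Define $\pi\le\frac12$ by $\frac\pi{1-\pi}(1+\beta)^t(1-\beta)^{N_0-t}=1$. Let each group have size

$$M=\Big\lceil\frac{c+c^{3/5}}{\pi\bar B_t}\Big\rceil,\qquad\text{and put}\quad\mu=M\pi\bar B_t\in[c+c^{3/5},\,c+c^{3/5}+1].$$

Each member of the true group is placed in $P$ independently with probability $\pi$. The family $\mathcal A$ consists of all subsets of size $c$ that lie within one group. We choose $G$ below.

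For each coordinate, define the log-odds

$$u_i=\ln\frac\pi{1-\pi}+\sum_{j\le N_0}\ln(1+\beta s_{ji})=2\alpha(X_i-t),$$

where $X_i$ counts the $j\le N_0$ with $s_{ji}=1$. Define $u_i'$ by the same sum over $j\le N$. Maximising the score in (a) is equivalent to maximising $\sum_{i\in A}u_i$.

Write $\mathbb E_1$ and $\Pr_1$ for the law of a planted coordinate. For any function $\varphi$, a change of measure gives

$$(1-\pi)\,\mathbb E_0\varphi(u)=\pi\,\mathbb E_1[e^{-u}\varphi(u)],\tag{11}$$

and the same holds for $u'$.

**Tail estimates.** Log-concavity gives $\bar B_{t+j}\le\bar B_te^{-2\alpha\eta j}$ for every integer $j$, of either sign. Therefore

$$H(x):=M\pi\Pr\nolimits_1(u\ge x)\le\mu e^{-\eta x}\qquad\text{for all real }x.\tag{12}$$

Under $\Pr_1$, the increment $\xi=u'-u$ is independent of $u$. By Equation 8,

$$0\le\nu:=\ln\mathbb E_1e^{\eta\xi}\le\frac{\eta(N-N_0)v}{c}\Big[(1-\zeta)^2(1+2/c)+4\eta\Big]\le2c^{-1/4}.\tag{13}$$

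It follows that

$$H'(x):=M\pi\Pr\nolimits_1(u'\ge x)=\mathbb E_1H(x-\xi)\le\mu e^\nu e^{-\eta x}\le2ce^{-\eta x}.\tag{14}$$

**The evidence in the true group.** Let $W=\sum_{i\in P}(u_i)_+$ and $W'=\sum_{i\in P}(u_i')_+$. Each is a sum of $M$ independent nonnegative variables. By Equations 12 and 14, the $q$th moments of these variables sum to at most $2c\,q!\,\eta^{-q}$ for every integer $q\ge1$. In particular

$$\mathbb EW\le2c/\eta\le8c^{1/4}J.$$

Bernstein's inequality (19, Corollary 2.11) states that if independent variables satisfy $\sum_i\mathbb E|Y_i|^q\le\frac{q!}2\,V L^{q-2}$ for all integers $q\ge2$, then their sum deviates from its mean by $\delta$ or more with probability at most $2\exp(-\delta^2/(2V+2L\delta))$. We use $V=4c/\eta^2$ and $L=1/\eta$, which gives the bound

$$2\exp\Big(-\frac{(\eta\delta)^2}{8c+2\eta\delta}\Big).$$

Here $\eta\delta$ lies between $\zeta c^{3/4}/80$ and $\zeta c^{3/4}/10$. So outside negligible events,

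$$|W-\mathbb EW|\le\delta,\qquad|W'-\mathbb EW'|\le\delta.\tag{15}$$

Next we bound the evidence added by the last $N-N_0$ observations. We have $e^{\eta\xi_+}-1\le e^{\eta\xi}-1+\eta\xi_-$ and $\mathbb E_1\xi_-\le\mathbb E_1e^{-\xi}=1$. Hence

$$\begin{aligned}\mathbb EW'-\mathbb EW&=\mathbb E_1\int_{-\xi}^0H(x)\,dx\le\frac\mu\eta\,\mathbb E_1\big(e^{\eta\xi_+}-1\big)\\&\le\frac{\mu\nu e^\nu}{\eta}+\mu\le(1-\zeta)(N-N_0)v+2c.\end{aligned}\tag{16}$$

The last step uses Equation 13, together with $\mu e^\nu/c\to1$ as $c\to\infty$ and $\eta\to0$ as $J\to\infty$.

We now fix the number of groups as

$$G=\lceil\exp(\mathbb EW-3\delta)\rceil.$$

**The size of $\mathcal A$.** The definition of $\pi$ and Stirling's bound give

$$\pi B_t=(1-\pi)\binom{N_0}t2^{-N_0}\ge\frac{e^{-N_0\kappa(\beta')}}{2\sqrt{2N_0}}.$$

Since $M=\mu h_t/(\pi B_t)$ and $c\eta_0\le1$,

$$M\le12c\eta_0\beta\sqrt{N_0}\,e^{N_0\kappa(\beta')}\le12\sqrt{N_0v}\,e^{N_0\kappa(\beta')}.$$

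Equation 10 gives $c\kappa(\beta')\le(1-\zeta)v$. Therefore

$$\ln|\mathcal A|\le\ln G+c\ln M\le(1-\zeta)N_0v+12c\sqrt{N_0v}+8c^{1/4}J+1.$$

By the case assumption, $J<c^{1/8}\sqrt{N_0v}$. For large $J$, the right-hand side is thus at most $N_0v-J$. This is at most $d$, because $Nv-d\le J$.

**Proof of (a).** The number of planted coordinates with $u_i\ge0$ is binomial with mean $\mu$. By Chernoff's bound, it lies in $[c,\,c+3c^{3/5}]$ outside a negligible event.

By Equation 11, the expected number of unplanted coordinates of the true group with $u_i\ge0$ is

$$M\pi\,\mathbb E_1[e^{-u};u\ge0]\le\frac{M\pi B_t}{1-e^{-2\alpha}}\le\frac{\mu h_t}\beta\le2\mu\eta_0.$$

This tends to zero as $J\to\infty$, so there are no such coordinates outside a negligible event.

The best subsets of the true group are then contained in $P$. By Equation 15, their value of $\sum_{i\in A}u_i$ is at least

$$\frac{c\,W}{c+3c^{3/5}}\ge W-3c^{-2/5}\cdot9c^{1/4}J\ge\mathbb EW-\tfrac32\delta.$$

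In a false group, every subset has value at most $\sum_i(u_i)_+$, and

$$\mathbb E_0\exp\sum_i(u_i)_+\le\big(1+\mathbb E_0[e^u;u\ge0]\big)^M\le e^{\mu/(1-\pi)}\le e^{2\mu}.$$

There are at most $\exp(\mathbb EW-3\delta)$ false groups. The probability that any of them reaches $\mathbb EW-\frac32\delta$ is therefore at most $e^{2\mu-3\delta/2}$, which is negligible. This proves (a).

**Proof of (b).** In the rest of the proof, sums and products over $i$ run over the true group. Let $\varphi(u)=\min\{e^u,1\}$. We have $Z_*=\prod_i(1-\pi)(1+e^{u_i'})$ and $\ln(1+e^u)\le u_++\varphi(u)$. Thus

$$\ln Z_*\le W'+T_1+T_2,\qquad T_1=\sum_{i\notin P}(u_i')_+,\qquad T_2=\sum_i\varphi(u_i')-M\pi.$$

Equation 14 gives

$$M\pi\,\mathbb E_1\varphi(u')=\int_{-\infty}^0e^xH'(x)\,dx\le4c.$$

Using Equation 11 and the identity $(1+e^{-u})\varphi(u)=1+e^{-|u|}$, we obtain

$$\mathbb ET_1=M\pi\,\mathbb E_1[e^{-u'}u'_+]\le4c,\qquad\mathbb ET_2=M\pi\,\mathbb E_1e^{-|u'|}\le4c,$$

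$$\operatorname{Var}T_2\le\sum_i\mathbb E\varphi(u_i')^2=M\pi\,\mathbb E_1\big[(1+e^{-|u'|})\varphi(u')\big]\le8c.\tag{17}$$

By the Markov and Chebyshev inequalities, $T_1+T_2\le\delta/2$ outside a negligible event. Equations 15 and 16 and the choice of $G$ now give

$$\ln(Z_*/G)\le(1-\zeta)(N-N_0)v+\tfrac92\delta+2c.$$

This implies Equation 9 for large $J$.

**Proof of (c).** Condition on the data and on the identity of the true group. Its coordinates are then planted independently, with probabilities $e^{u_i'}/(1+e^{u_i'})\le\varphi(u_i')$.

The resulting density of $s_{N+1}$ is a product, and its squared distance from $1$ is at most $\prod_i(1+\beta^2\varphi(u_i')^2)-1$. The density $\Phi$ is its conditional average given the data. By convexity, independence of the coordinates and Equation 17,

$$\mathbb E\chi\le e^{8c\beta^2}-1\le8e^{16}c\beta^2.\qquad\square$$

## C Proof of Theorem 2

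*Proof.* Let $\zeta=\varepsilon/3$. Choose $c$ large enough for Lemma 2, and so that $c^{-2}\le\zeta$ and $\sqrt{3C_0/c}\le\zeta/2$. Set $\tau_0=1/(4\sqrt c)$, and take $K_0$ large in terms of $\zeta$ and $c$.

### C.1 The Instance

Let $(v_1,v_2)$ attain the maximum in Equation 4. Choose $d_1\in[0,n_0v_1]$ and $d_2\in[0,m_0n_0v_2]$ with

$$d_1+d_2=\min\{d,\ n_0v_1+m_0n_0v_2\}.$$

We apply Lemma 2 twice, with $(N_0,N,v,d)$ equal to $(n_0,n,v_1,d_1)$ and to $(m_0n_0,mn,v_2,d_2)$. This is allowed because the two nonnegative values of $\Lambda$ satisfy

$$\Lambda_1+\Lambda_2=\max\{\Delta v_1+\Gamma v_2,\ nv_1+mnv_2-d\}\le J.\tag{18}$$

We obtain $I_l,P_l,\mathcal A_l,\beta_l$ for $l=1,2$. Draw $k^*$ uniformly from $[K]=\{1,\dots,K\}$, and draw $P_1$ and $P_2$, all independently. The triple $(k^*,P_1,P_2)$ specifies an environment as follows.

- A domain is a vector $s\in\{\pm1\}^{[K]\times I_1}$. Its entries are independent, with mean $\beta_1$ on $\{k^*\}\times P_1$ and mean zero elsewhere.
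- To generate an example in that domain, draw a fresh $s'\in\{\pm1\}^{[K]\times I_2}$ in the same way from $\beta_2$ and $P_2$. Draw independent uniform signs $\sigma_1,\sigma_2$, and set
$$x=(x^1,x^2)=(\sigma_1s,\ \sigma_2s'),\qquad y=2\sqrt c\,(\tau\sigma_1,\ \omega\sigma_2).$$

Predictions lie in $[-1,1]^2$, and $\ell(\hat y,y)=\frac12(1-\langle\hat y,y\rangle)$. This loss is 1-Lipschitz with values in $[0,1]$. The class $\mathcal F_k$ consists of the linear maps

$$x\mapsto\Big(\frac1c\sum_{i\in A_1}x^1_{k,i},\ \frac1c\sum_{i\in A_2}x^2_{k,i}\Big),\qquad A_1\in\mathcal A_1,\ A_2\in\mathcal A_2.$$

Thus $|\mathcal F_k|\le e^d$. The loss of such a model is

$$\frac12-\frac\tau{\sqrt c}\sum_{i\in A_1}s_{k,i}-\frac\omega{\sqrt c}\sum_{i\in A_2}s'_{k,i}.\tag{19}$$

By Hoeffding's lemma, every one of these environments has noise $(\tau,\omega)$.

Candidate $k$ maximises the two training scores separately, which makes it an ERM. Equation 1 shows that its training loss is optimistic. Its seen-domain risk differs from $L^{\mathcal E}$ only through the first sum in Equation 19. Applying Equation 1 to that sum alone shows that the seen-domain risk is optimistic as well.

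No model in these classes has risk above $\frac12$. Lemma 2(a) therefore gives, on average over the environment,

$$\mathbb E\min_kR_k\le\mathbb ER_{k^*}\le\frac12-(1-c^{-2})\sqrt c\,(\tau\beta_1+\omega\beta_2).\tag{20}$$

### C.2 Bounding the Gain of an Arbitrary Learner

We may reveal all the training vectors $s$ and $s'$ to the learner. We may also condition on its internal randomness and on the training signs $\sigma$, since these are independent of everything else.

Write its predictor as $\hat f=(\hat f^1,\hat f^2)$. Its risk, averaged over the environment and the sample, is

$$\frac12-\sqrt c\,(\tau\gamma_1+\omega\gamma_2),\qquad\gamma_l=\mathbb E[\sigma_l\hat f^l(x)],\tag{21}$$

where $x$ comes from a fresh domain. We show that $\gamma_1\le\zeta\beta_1$. The proof that $\gamma_2\le\zeta\beta_2$ is symmetric.

Let $g(s,s')=\mathbb E_\sigma[\sigma_1\hat f^1(\sigma_1s,\sigma_2s')]$. This function depends on the training data, is odd in $s$, and satisfies $|g|\le1$.

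Let $Z_{l,k},\Phi_{l,k},\chi_{l,k}$ be the quantities of Appendix B, computed from the coordinates $\{k\}\times I_l$, and put $Z_k=Z_{1,k}Z_{2,k}$. Given $k^*=k$, the training and test vectors have joint density $Z_k\Phi_{1,k}(s)\Phi_{2,k}(s')$.

Take inner products under uniform test vectors. Oddness gives $\langle g,\Phi_{2,k}\rangle=0$, so

$$\gamma_1=\frac1K\sum_k\mathbb E_0\big[Z_k\langle g,\psi_k\rangle\big],\qquad\psi_k=(\Phi_{1,k}-1)\Phi_{2,k}.$$

The functions $\psi_k$ have mean zero and depend on disjoint sets of coordinates, so they are orthogonal. Moreover,

$$\|\psi_k\|_2^2=\chi_{1,k}(1+\chi_{2,k}),\qquad\|\psi_k\|_1\le\sqrt{\chi_{1,k}}.$$

Call $k$ *ordinary* if $Z_k\le K^{1-\zeta/2}$ and $\chi_{l,k}\le J\beta_l^2$ for $l=1,2$. By Lemma 2(b,c), Equation 18 and Markov's inequality,

$$\Pr(k^*\text{ is not ordinary})\le2c^{-2}+2C_0c/J\le3c^{-2}.$$

By orthogonality, Jensen's inequality and $\mathbb E_0Z_k=1$, the ordinary indices contribute to $\gamma_1$ at most

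$$\begin{aligned}\frac1K\mathbb E_0\Big(\sum_{k\text{ ordinary}}Z_k^2\|\psi_k\|_2^2\Big)^{1/2}&\le\frac{(J+1)\beta_1}{K}\Big(K^{1-\zeta/2}\sum_k\mathbb E_0Z_k\Big)^{1/2}\\&=(J+1)K^{-\zeta/4}\beta_1\le\frac{\zeta\beta_1}2.\end{aligned}$$

By Cauchy–Schwarz and Lemma 2(c), the other indices contribute at most

$$\mathbb E\Big[\mathbf 1[k^*\text{ is not ordinary}]\sqrt{\chi_{1,k^*}}\Big]\le\sqrt{3c^{-2}\cdot C_0c\beta_1^2}\le\frac{\zeta\beta_1}2.$$

Hence $\gamma_1\le\zeta\beta_1$. By Equations 20 and 21, the regret averaged over environments is at least

$$(1-2\zeta)\sqrt c\,(\tau\beta_1+\omega\beta_2)=(1-2\zeta)(1-\zeta)\,r_\flat\ge(1-\varepsilon)\,r_\flat.$$

Some environment attains at least this average.

### C.3 Identifying the Value

Assume Equation 5, and assume $(\tau,\omega)\ne(0,0)$, since otherwise $r_\flat=r^*=0$. Because $\Gamma\ge\Delta$, the two linear constraints in Equation 4 already imply $v_1,v_2\le1$. We may therefore drop these upper limits.

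Combining the two constraints with weights $1-\theta$ and $\theta$ gives

$$(\Delta+\theta n_0)v_1+(\Gamma+\theta m_0n_0)v_2\le J+\theta d.$$

By Cauchy–Schwarz, the maximum of $\tau\sqrt{2v_1}+\omega\sqrt{2v_2}$ over $v_1,v_2\ge0$ under this single constraint is $r(\theta)$, with $r(0)$ understood as a limit. Thus $r_\flat\le r^*$.

Conversely, the objective is concave and the constraints are strictly feasible, so strong Lagrange duality holds with multipliers $\lambda_1,\lambda_2\ge0$. They are not both zero, because the unconstrained objective is unbounded. For $\theta=\lambda_2/(\lambda_1+\lambda_2)$, every point satisfying the combined constraint has objective at most the dual value $r_\flat$. Hence $r^*\le r(\theta)\le r_\flat$. □
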